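# Nonparametric estimation of tail dependence with rough scores

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The empirical tail copula counts the rescaled rank vectors that fall into a rectangle. We replace rectangles by irregular sets and score functions, averaged over the cells of the rank lattice. The data are iid with continuous margins, the dimension is arbitrary but fixed, and the scores form a bounded class of VC type with bounded support. We first center the estimator at the tail measure of the ranks of a future observation. Whenever the tail copula exists, asymptotic normality then holds without differentiability or a second order condition in two situations: for every copula if the scores have smoothness above 1/2, and for arbitrary measurable scores if the rescaled copula density is bounded away from zero and infinity near their support. Suppose in addition that the support avoids the coordinate hyperplanes and that, near it, the limiting tail measure has a bounded density and satisfies a second order condition in total variation. Then one may center at the limit, provided the smoothness orders $s,r\in(0,1)$ of the scores and the density satisfy $r+s>1$. Counterexamples show that 1/2 cannot be lowered and that $r+s=1$ is not enough. The known limit theorem for the empirical tail copula is a corollary.

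Keywords: Tail copula, Rank order statistics, Asymptotic normality, Poisson process, Young integral.

## 1. Introduction

Joint extreme losses are commonly summarized by the tail copula, which describes the probability that several risks exceed high quantiles together. Many events and payoffs of interest are not of this rectangular form. Since the margins are unknown, they too have to be estimated from ranks, and one would like to know how much regularity a normal approximation requires.

Schmidt and Stadtmüller (2003, Theorem 6) proved weak convergence of the empirical tail copula under a second order condition and continuity of the partial derivatives. Bücher and Dette (2013) observed that this continuity cannot hold at the origin under tail dependence, and gave the appropriate weaker hypothesis. Einmahl, Krajina and Segers (2012) treat arbitrary dimensions. There are also weighted versions (Einmahl, de Haan and Li (2006)), versions in a weaker topology for nonsmooth models (Bücher, Segers and Volgushev (2014)), and finite-sample linearizations in high dimensions (Bücher, Choi, Effertz and Volgushev (2026)). All of these concern rectangles or their complements.

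Less is known for other index sets. Theorem 8 of Schmidt and Stadtmüller (2003) deals with scores of bounded variation. Einmahl, de Haan and Piterbarg (2001) and Lhaut and Segers (2023) treat the piecewise smooth sets that define the bivariate spectral measure, and Clémençon et al. (2023) give concentration bounds for angular sets. For ordinary copulae, Ruymgaart (1974) allows finitely many jumps in the scores. Van der Vaart and Wellner (2007) and Radulović, Wegkamp and Zhao (2017) cover classes of continuously differentiable functions, and the latter also cover functions of bounded variation. In these limit theorems the score has a full derivative, as a function or as a measure.

The present paper goes below one derivative. As in Einmahl, de Haan and Piterbarg (2001) and Van der Vaart and Wellner (2007), we split the error into an empirical process at a random function and a term describing the displacement of the margins. Theorem 1 settles the first term without smoothness of the tail copula. For rectangles this step is implicit in the classical proofs. For rough scores we obtain it from a moment identity for Poisson processes. Theorem 2 shows that the second term needs just over one derivative in total, which may be shared between the score and the density. Neither of them has to be differentiable anywhere.

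Sections 2 and 3 introduce the tail measures and the estimator. Section 4 proves Theorem 1 and deduces the theorem of Schmidt and Stadtmüller in the form given by Bücher and Dette. Section 5 proves Theorem 2, which assumes more about the copula than is needed for rectangles. Section 6 contains the counterexamples. The moment inequalities and two standard tools are in the Appendix.

## 2. Tail copulae, tail measures and scores

Let $U$ be the vector of probability integral transforms of a $d$-dimensional random vector with continuous margins, $d\ge2$. We consider lower tails; upper tails are obtained by passing to $\mathbf 1-U$. For $t>0$ put

$$\Lambda_t(A)=t\,\mathbb P(tU\in A). \tag{2.1}$$

Each margin of $\Lambda_t$ is Lebesgue measure on $(0,t)$. The *tail copula exists* if $\Lambda(x)=\lim_{t\to\infty}\Lambda_t([0,x])$ exists on $\bar{\mathbb R}^d_+=[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$. Then $\Lambda_t$ converges vaguely on $\bar{\mathbb R}^d_+$ to a measure with Lebesgue margins, again denoted by $\Lambda$. Let $\mathbb W$ be the centered Gaussian process on $L^2(\Lambda)$ with

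$$\mathbb E\,\mathbb W(f)\mathbb W(g)=\Lambda(fg).$$

We write $|x|$ for the maximum norm, $\|\cdot\|_q$ for Lebesgue norms and $\|\cdot\|_{L^p}$ for norms of random variables. The letters $K$ and $c$ denote positive constants that may change from line to line.

**Definition 1 (Admissible class).** A class $\mathcal F$ of Borel functions $f:\mathbb R^d\to[-1,1]$ is *admissible* if

i) its members vanish outside a fixed cube $[0,T]^d$;

ii) it is pointwise measurable, that is, each member is the pointwise limit of a sequence from a fixed countable subclass;

iii) it is of VC type: for some $A,V$, its $\varepsilon$-covering number in $L^1(Q)$ is at most $(A/\varepsilon)^V$, for all probability measures $Q$ and all $\varepsilon\in(0,1]$.

Examples are the indicator of any bounded Borel subset of $[0,\infty)^d$, and the indicators of the rectangles $[0,x]$, $x\in[0,T]^d$.

## 3. Nonparametric estimators

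Let $U^{(1)},\dots,U^{(m)}$ be independent copies of $U$, and let $R^{(i)}$ be the vector of ranks of $U^{(i)}$. Throughout, $k=k(m)\to\infty$ and $t=m/k\to\infty$. For $n\in\mathbb N_0^d$ put $\bar f(n)=\int_{[0,1]^d}f((n+v)/k)\,dv$. The *empirical tail measure* is

$$\hat\Lambda_m(f)=\frac1k\sum_{i=1}^m\bar f(R^{(i)}-\mathbf 1). \tag{3.2}$$

It spreads each rank vector over its lattice cell. This is the usual checkerboard construction; see Choudhury, Das and Ghosh (2026) for tail copulae. Some such device is needed for general Borel sets, which may avoid all lattice points. On $[0,x]$, the estimator differs from the empirical tail copula $k^{-1}\#\{i:R^{(i)}\le kx\}$ by at most $d/k$.

Set $X^{(i)}=tU^{(i)}$, and let $N(x)$ have coordinates $N_j(x)=\#\{i:X^{(i)}_j<x_j\}$. Then $N(X^{(i)})=R^{(i)}-\mathbf 1$, and a further observation at $x$ would receive the ranks $N(x)+\mathbf 1$. We therefore call

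$$\tilde\Lambda_m(f)=\int\bar f(N(x))\,\Lambda_t(dx) \tag{3.3}$$

the *predictive tail measure*. It is $t$ times the conditional mean score of a future observation, given the sample. Finally,

$$\mathbb W_m(f)=\sqrt k\Big(\frac1k\sum_{i=1}^mf(X^{(i)})-\Lambda_t(f)\Big)$$

is the tail empirical process under known margins.

## 4. Asymptotic normality

Let $\operatorname{osc}_\varepsilon f(x)=\sup\{|f(y)-f(z)|:|y-x|<\varepsilon,\ |z-x|<\varepsilon\}$. The first of the following conditions places no restriction on the copula. The second asks for no regularity of the scores.

**Condition 1 (Smoothness above one half).** For some $\gamma\in(1/2,1]$,

$$\int\operatorname{osc}_\varepsilon f\,d\nu\le K\varepsilon^\gamma$$

for all $f\in\mathcal F$, all $\varepsilon\in(0,1]$ and all measures $\nu$ on $\mathbb R^d$ whose margins are at most Lebesgue measure.

This holds for rectangles and for bounded families of $\gamma$-Hölder functions on $[0,T]^d$. It also holds for a product of bounded sets whose boundaries have upper box dimension below $1/2$.

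**Condition 2 (Bounded density).** The members of $\mathcal F$ vanish outside a compact subset $B_0$ of the interior of a cube $B=[a,b]^d\subset(0,T]^d$. For all large $t$, the measure $\Lambda_t$ has a density on $B$ with values in $[c,K]$.

**THEOREM 1 (Asymptotic normality without differentiability).** *Let $\mathcal F$ be admissible, and suppose Condition 1 or Condition 2 holds. Then*

$$\sup_{f\in\mathcal F}\big|\sqrt k(\hat\Lambda_m-\tilde\Lambda_m)(f)-\mathbb W_m(f)\big|\xrightarrow{\mathbb P}0. \tag{4.4}$$

*If moreover the tail copula exists, then $\sqrt k(\hat\Lambda_m-\tilde\Lambda_m)\xrightarrow{w}\mathbb W$ in $\ell^\infty(\mathcal F)$, and the limit is tight.*

**Remark.** The margins of $\hat\Lambda_m$ are at most Lebesgue measure. Hence, under Condition 1, the plain rank statistic $k^{-1}\sum_if(R^{(i)}/k)$ differs from $\hat\Lambda_m(f)$ by $O(k^{-\gamma})$, uniformly in $f$. It may then replace $\hat\Lambda_m(f)$ in Theorems 1 and 2.

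PROOF. i) **(Poisson model)** Put $D=(0,T+1)^d$ and $E=\{x\in(0,\infty)^d:\min_jx_j<T+1\}$. We have $\mathbb P(X^{(1)}\in E)\le d(T+1)/t\to0$. The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall (1984)). So, with probability tending to one, the sample points in $E$ coincide with a Poisson process $\Pi$ of intensity $k\Lambda_t$ on $E$. These points determine $N$ on $D$. In this and all later proofs we work with $\Pi$.

The $j$th coordinates below $T+1$ form a Poisson process of rate $k$. Continue it independently to $(0,\infty)$ and denote its spacings by $\xi_{j,n}/k$, $n\ge0$. For fixed $j$, the $\xi_{j,n}$ are independent standard exponential variables. Let $M$ be the larger of $1$ and $k$ times the longest gap that any of these $d$ processes leaves in $(0,T+1)$. Then $\|M\|_{L^p}\le K_p\log k$ for each $p$.

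Put $\Gamma(x,v)=(N(x)+v)/k$ and $\eta=k^{-1/2}\log k$. By the last bound and Doob's inequality, the event

$$\Omega_m=\big\{M\le(\log k)^2,\ |\Gamma(x,v)-x|\le\eta\text{ on }D\times[0,1]^d\big\}$$

has probability tending to one. For a bounded function $u(x,n)$ define

$$S(u)=\int_Du(x,N(x))\,(\Pi-k\Lambda_t)(dx).$$

On $\Omega_m$ and for large $m$, $\bar f(N(x))$ vanishes off $D$. Hence $k(\hat\Lambda_m-\tilde\Lambda_m)(f)=S(\bar f)$. Under Condition 2 this also equals $S(\bar f\,\mathbf 1_B)$.

Fix a smooth symmetric probability density $\phi$ supported in $\{|x|<1\}$. Let $P_lf$ be the convolution of $f$ with $2^{ld}\phi(2^l\,\cdot)$. Put $f_0=P_0f$ and $f_l=P_lf-P_{l-1}f$ for $l\ge1$. Let $l_0$ and $l_1$ be the largest integers with $2^{l_0}\le k^{1/8}$ and $2^{l_1}\le k$.

ii) **(Known margins)** Let $f,f'\in\mathcal F$ satisfy $\|f-f'\|_1<\varepsilon$. Under Condition 2, $\Lambda_t|f-f'|\le K\varepsilon$. Under Condition 1, comparison with $P_lf$ and $P_lf'$ gives

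$$\Lambda_t|f-f'|\le K(2^{-l\gamma}+2^{ld}\varepsilon)\quad\text{for every }l.$$

By Lemma 1 of the Appendix, $\mathbb W_m$ is therefore asymptotically equicontinuous on the totally bounded space $(\mathcal F,\|\cdot\|_1)$.

Suppose the tail copula exists. Then $\Lambda_t(ff')\to\Lambda(ff')$. Under Condition 1 this holds because the scores are $\Lambda$-almost everywhere continuous. Under Condition 2 it follows from the density bound and $L^1$-approximation by continuous functions. The joint cumulants of $\mathbb W_m$ of order at least three are $O(k^{-1/2})$. Thus $\mathbb W_m\xrightarrow{w}\mathbb W$ by Theorems 1.5.4 and 1.5.7 of Van der Vaart and Wellner (1996). It remains to prove (4.4).

iii) **(Condition 1)** We have to show that $S(u)=o_{\mathbb P}(\sqrt k)$ uniformly in $f$, where

$$\begin{aligned}u(x,n)=\bar f(n)-f(x)={}&\big[\bar f(n)-P_{l_1}f(n/k)\big]+\sum_{l_0<l\le l_1}f_l(n/k)\\&+\big[P_{l_0}f(n/k)-P_{l_0}f(x)\big]+\big[P_{l_0}f(x)-f(x)\big].\end{aligned} \tag{4.5}$$

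The images under $\Gamma$ of $\Lambda_t|_D\otimes dv$ and of $k^{-1}\Pi|_D\otimes dv$ have margins at most $M$ times Lebesgue measure. Also, $\operatorname{osc}_\varepsilon f(n/k)\le\operatorname{osc}_{2\varepsilon}f((n+v)/k)$ if $\varepsilon\ge1/k$. Consequently

$$\int_D\operatorname{osc}_\varepsilon f(N(x)/k)\,(\Lambda_t+k^{-1}\Pi)(dx)\le KM\varepsilon^\gamma,\qquad 1/k\le\varepsilon\le1/2. \tag{4.6}$$

The first term of (4.5) is bounded by $\operatorname{osc}_{3/k}f(n/k)$. By (4.6) it contributes at most $KMk^{1-\gamma}=o_{\mathbb P}(\sqrt k)$.

For the second term fix an even $p$. The kernel defining $f_l$ has integral zero, so

$$|\partial^\alpha f_l|\le K2^{l|\alpha|}\operatorname{osc}_{3\cdot2^{-l}}f$$

for every multi-index $\alpha$ of order $|\alpha|\le p$. Up to a constant factor, Lemma 2a) thus applies to $f_l(n/k)$ with

$$\theta=2^l/k,\qquad e(x,n)=\tfrac12\operatorname{osc}_{(2p+3)2^{-l}}f(n/k).$$

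By (4.6) we may take $y=K2^{-l\gamma}\log k$. The $L^p$-norm of the contribution of $f_l$ is then at most

$$K\big(2^{l(1-\gamma)}+\sqrt k\,2^{-l\gamma/2}\big)\log k\le K\big(k^{1-\gamma}+k^{1/2-\gamma/16}\big)\log k.$$

For the third term use $|\partial^\alpha P_{l_0}f|\le Kk^{|\alpha|/8}$. Lemma 2a) applies with

$$\theta=k^{-1/2},\qquad e(x,n)=\min\{1,\ k^{1/8}|n/k-x|+k^{-3/8}\}.$$

Since $\|N_j(x)/k-x_j\|_{L^p}\le Kk^{-1/2}$, we may take $y=Kk^{-3/8}$. The resulting bound is $Kk^{5/16}$.

So the second and third terms together contribute at most $K_pk^{1/2-c}$ in $L^p$, where $c>0$ does not depend on $p$ or $f$. Take a $k^{-d-1}$-net of $(\mathcal F,\|\cdot\|_1)$ with at most $Kk^{(d+1)V}$ elements. The maximum over the net has $L^p$-norm at most $K_pk^{(d+1)V/p+1/2-c}$, which is $o(\sqrt k)$ for large $p$. The two terms add up to $P_{l_1}f(n/k)-P_{l_0}f(x)$. Replacing $f$ by a nearest element of the net changes this function by at most $K/k$, and hence changes $S$ by $O_{\mathbb P}(1)$.

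The fourth term does not depend on $n$. The functions $P_{l_0}f-f$ form a class of VC type with constants independent of $m$: to cover it in $L^1(Q)$, cover $\mathcal F$ with respect to the average of $Q$ and its mollification. Their second moments under $\Lambda_t$ are at most $Kk^{-\gamma/8}$. Lemma 1 shows that their contribution is $o_{\mathbb P}(\sqrt k)$.

iv) **(Condition 2)** Write $Z(g)=k^{-1/2}S(\bar g\,\mathbf 1_B)$. Since $k^{-d}\sum_n|\bar g(n)|\le\|g\|_1$, Lemma 2b) gives

$$\|Z(g)\|_{L^p}\le K_p\big(\|g\|_1^{1/6}+k^{-1/2}\big)\qquad\text{if }|g|\le2,\ \|g\|_1\le1. \tag{4.7}$$

Let $\pi_lf$ be a point nearest to $f$ in a $2^{-l}$-net of $(\mathcal F,\|\cdot\|_1)$ of size at most $K2^{lV}$. There are at most $K2^{2lV}$ differences $\pi_lf-\pi_{l-1}f$, each of norm at most $3\cdot2^{-l}$. Let $l_2$ be the smallest integer with $2^{l_2}\ge k^{d+1}$. The cell averages of $f-\pi_{l_2}f$ are bounded by $1/k$. Thus, for even $p\ge8V(d+1)$ and fixed $L\ge2$,

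$$\begin{aligned}\mathbb E\sup_f|Z(f-\pi_Lf)|&\le K\sum_{L<l\le l_2}2^{2lV/p}\big(2^{-l/6}+k^{-1/2}\big)+Kk^{-1/2}\\&\le K2^{-L/12}+o(1).\end{aligned}$$

By step ii), $\sup_f|\mathbb W_m(f-\pi_Lf)|$ also tends to zero in probability as $m\to\infty$ and then $L\to\infty$. So it suffices to prove (4.4) for a single $f$.

Approximate $f$ in $L^1$ by a smooth $g$ with $|g|\le1$ and compact support in the interior of $B$. Step iii) applies to $g$. The terms $Z(f-g)$ and $\mathbb W_m(f-g)$ can be made arbitrarily small, by (4.7) and by the density bound respectively. This proves (4.4). $\square$

The next result is not new. We include it to show how the classical theorem follows.

**Corollary 1 (The empirical tail copula).** *Suppose the tail copula exists, each $\partial_j\Lambda$ exists and is continuous on $\{x\in[0,\infty)^d:x_j>0\}$, and $\sqrt k\,(\Lambda_t([0,x])-\Lambda(x))\to0$ uniformly on bounded sets. Then, for every $T$,*

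$$\sqrt k\big(\hat\Lambda_m([0,x])-\Lambda(x)\big)\xrightarrow{w}\mathbb W([0,x])-\sum_{j:\,x_j>0}\partial_j\Lambda(x)\,\mathbb W\{z:z_j\le x_j\}$$

*in $\ell^\infty([0,T]^d)$.*

PROOF. Rectangles satisfy Condition 1. Let $Q_j(x)$ be the $\lceil kx_j\rceil$th smallest $j$th coordinate of the $X^{(i)}$, with $Q_j(x)=0$ if $x_j=0$. On $\Omega_m$, $\tilde\Lambda_m([0,x])$ differs from $\Lambda_t([0,Q(x)])$ by at most $dM/k$. By (4.4), the left side therefore equals

$$\mathbb W_m([0,x])+\sqrt k\big(\Lambda(Q(x))-\Lambda(x)\big)+o_{\mathbb P}(1).$$

As in step ii), $\mathbb W_m$ converges jointly on the rectangles and the sets $\{z_j\le x_j\}$. Vervaat's (1972) lemma gives $\sqrt k(Q_j(x)-x_j)=-\mathbb W_m\{z_j\le x_j\}+o_{\mathbb P}(1)$ uniformly.

Now pass from $x$ to $Q(x)$ one coordinate at a time. If $x_j\ge\varepsilon$, use the mean value theorem and the uniform continuity of $\partial_j\Lambda$. If $x_j<\varepsilon$, use the Lipschitz property of $\Lambda$ and the smallness of $\sup_{x_j\le\varepsilon}|\mathbb W_m\{z_j\le x_j\}|$ as $\varepsilon\to0$. $\square$

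For $d=2$ the rank-based process is $O(k^{-1/2})$ on bounded parts of the two edges at infinity. Corollary 1 thus gives convergence in the space $\mathcal B_\infty(\bar{\mathbb R}_+^2)$ of Schmidt and Stadtmüller (2003).

## 5. General rank order statistics for extreme events

We now center at $\Lambda(f)$. This requires a second order condition and some regularity.

**Condition 3 (Second order condition and shared smoothness).** The tail copula exists, and the members of $\mathcal F$ vanish outside a compact subset $B_0$ of the interior of a cube $B\subset(0,T]^d$. Moreover,

$$\sqrt k\sup_{A\subset B\text{ Borel}}|\Lambda_t(A)-\Lambda(A)|\to0.$$

On $B$, the measure $\Lambda$ has a density which extends to a bounded, compactly supported function $\lambda$ on $\mathbb R^d$. For some $r,s\in(0,1)$ and conjugate exponents $q,q'\in[1,\infty]$,

$$\sup_{f\in\mathcal F}\|f(\cdot+h)-f\|_q\le K|h|^s,\qquad\|\lambda(\cdot+h)-\lambda\|_{q'}\le K|h|^r. \tag{5.8}$$

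For smooth $g$ supported in $B$ put

$$\Psi g(z)=\sum_{j=1}^d\int_{\{x_j>z_j\}}\partial_jg(x)\lambda(x)\,dx.$$

This is the usual correction for unknown margins. For rough scores it becomes an integral in the sense of Young (1936), whose condition on the exponents reappears below. The splitting (5.11) in the proof is modelled on the paraproduct of Bony (1981).

**THEOREM 2 (Asymptotic normality under shared smoothness).** *Let $\mathcal F$ be admissible, and suppose Condition 1 or Condition 2 holds. Suppose also that Condition 3 holds with $r+s>1$. Then $\Psi f=\lim_{l\to\infty}\Psi P_lf$ exists in $L^2(\Lambda)$, and*

$$\sqrt k(\hat\Lambda_m-\Lambda)(f)\xrightarrow{w}\mathbb W(f+\Psi f)\quad\text{in }\ell^\infty(\mathcal F).$$

*The limit is a centered tight Gaussian process.*

PROOF. We work on $\Omega_m$ with $m$ large. All remainders are uniform in $f$. Integrals and norms involving $\Gamma$ are taken over $(x,v)\in B\times[0,1]^d$. By (4.4) and the second order condition,

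$$\sqrt k(\hat\Lambda_m-\Lambda)(f)=\mathbb W_m(f)+\sqrt k\int(f\circ\Gamma-f)\lambda+o_{\mathbb P}(1). \tag{5.9}$$

The image of $dx\,dv$ under $\Gamma$ has a density bounded by $M^d$. At points $y$ in a fixed neighborhood of $B_0$, this density equals $\prod_j\xi_{j,\lfloor ky_j\rfloor}$. In particular, we may insert the $L^1$-convergent series $f=P_{l_0}f+\sum_{l>l_0}f_l$ into the integral in (5.9).

i) **(Low frequencies)** The first and second derivatives of $P_{l_0}f$ are bounded by $Kk^{1/8}$ and $Kk^{1/4}$. Further,

$$\Gamma_j(x,v)-x_j=k^{-1/2}\,\mathbb W_m\{z_j<x_j\}+v_j/k.$$

Taylor's formula and Fubini's theorem give

$$\sqrt k\int\big((P_{l_0}f)\circ\Gamma-P_{l_0}f\big)\lambda=\mathbb W_m(\Psi P_{l_0}f)+O\big(k^{-3/8}+k^{3/4}\eta^2\big).$$

The remainder tends to zero.

ii) **(High frequencies)** By (5.8), $\|f_l\|_q\le K2^{-ls}$ and $\|\lambda-P_l\lambda\|_{q'}\le K2^{-lr}$. The $f_l$ are uniformly bounded and supported in a common bounded set, so also $\|f_l\|_1\le K2^{-ls}$ and $\|f_l\|_2\le K2^{-ls/2}$. For $l\ge1$,

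$$\sup_{|z|\le2^{-l}}|\nabla f_l(x+z)|\le K2^{l(d+1)}\int_{|h|\le3\cdot2^{-l}}|f(x+h)-f(x)|\,dh.$$

By Minkowski's inequality, the left side has $L^q$-norm at most $K2^{l(1-s)}$. This bound is trivial for $l=0$, and the analogous bounds hold for $\lambda$. It follows that

$$\|f_l\circ\Gamma-f_l\|_q\le KM^d\eta\,2^{l(1-s)},\qquad\|\lambda_l\circ\Gamma-\lambda_l\|_{q'}\le KM^d\eta\,2^{l(1-r)}. \tag{5.10}$$

Indeed, use the mean value theorem if $\eta2^l\le1$, and the triangle inequality otherwise. Summing the second bound over the levels up to $l$ shows that it also holds with $P_l\lambda$ in place of $\lambda_l$. Now write

$$\begin{aligned}\int(f_l\circ\Gamma-f_l)\lambda={}&\int(f_l\circ\Gamma-f_l)(\lambda-P_l\lambda)-\int(f_l\circ\Gamma)\big((P_l\lambda)\circ\Gamma-P_l\lambda\big)\\&+\int\big((f_lP_l\lambda)\circ\Gamma-f_lP_l\lambda\big).\end{aligned} \tag{5.11}$$

By Hölder's inequality and (5.10), the first two terms are bounded by $KM^{2d}\eta\,2^{l(1-r-s)}$. Since $r+s>1$, their sum over $l>l_0$ is $o(k^{-1/2})$.

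Put $G_f=\sum_{l>l_0}f_lP_l\lambda$, so that $\|G_f\|_2\le Kk^{-s/16}$. The third terms in (5.11) add up to

$$k^{-d}\sum_n\bar G_f(n)\Big(\prod_j\xi_{j,n_j}-1\Big). \tag{5.12}$$

Telescoping the product bounds the modulus of (5.12) by $M^{d-1}\sum_jY_j(f)$, where

$$Y_j(f)=k^{-d}\sum_{(n_i)_{i\ne j}}\Big|\sum_{n_j}\bar G_f(n)(\xi_{j,n_j}-1)\Big|.$$

The inner sum has independent centered terms, and the outer sum has $O(k^{d-1})$ nonzero terms. The inequalities of Rosenthal and Cauchy–Schwarz give

$$\|Y_j(f)\|_{L^p}\le K_pk^{-1/2}\|G_f\|_2\le K_pk^{-1/2-s/16}.$$

Take a $k^{-2}$-net of $(\mathcal F,\|\cdot\|_1)$ of size at most $Kk^{2V}$. For large $p$ we see that the maximum of (5.12) in modulus over the net is $o_{\mathbb P}(k^{-1/2})$. Moreover,

$$\|G_f-G_{f'}\|_1\le K\sum_l\min\{\|f-f'\|_1,2^{-ls}\}\le K\|f-f'\|_1^{1/2}.$$

Passing to the net therefore changes (5.12) by at most $KM^d/k$. Altogether,

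$$\sqrt k(\hat\Lambda_m-\Lambda)(f)=\mathbb W_m(f+\Psi P_{l_0}f)+o_{\mathbb P}(1). \tag{5.13}$$

iii) **(The limit)** For large $l$, integration by parts writes the $j$th summand of $\Psi f_l(z)$ as

$$\int_{\{x_j>z_j\}}\big\{\partial_jf_l\,(\lambda-P_l\lambda)-f_l\,\partial_jP_l\lambda\big\}\,dx-\int_{\{x_j=z_j\}}f_l\,P_l\lambda\prod_{i\ne j}dx_i.$$

The first integral is bounded by $K2^{l(1-r-s)}$. The second is bounded by $K$ and has $L^2(dz_j)$-norm at most $K2^{-ls/2}$. Both vanish for $z_j>T$. With $\delta=\min\{r+s-1,s/2\}$, the norms of $\Psi f_l$ in $L^2(\Lambda)$ and $L^2(\Lambda_t)$ are thus at most $K2^{-\delta l}$. Hence $\Psi f$ exists.

Since $\|\Psi f_l-\Psi f'_l\|_\infty\le K2^l\|f-f'\|_1$, Lemma 1 applies to $\{\Psi f_l:f\in\mathcal F\}$ with $A=K2^l$. For large fixed $L$ it gives

$$\mathbb E\sup_f|\mathbb W_m(\Psi P_{l_0}f-\Psi P_Lf)|\le K\sum_{l>L}2^{-\delta l}\sqrt l+\frac{Kl_0^2}{\sqrt k}. \tag{5.14}$$

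For fixed $L$, the process $\mathbb W_m(f+\Psi P_Lf)$ is asymptotically equicontinuous with respect to $\|\cdot\|_1$, by Lemma 1 and step ii) of the previous proof. Its covariances converge. For products involving a member of $\mathcal F$, this follows from convergence in total variation on $B$. For the others it follows from vague convergence, because $\Psi P_Lf$ is continuous with compact support in $\bar{\mathbb R}^d_+$. The higher cumulants tend to zero, so the process converges weakly to $\mathbb W(f+\Psi P_Lf)$.

Letting $L\to\infty$ in (5.14) shows that (5.13) is asymptotically tight and has the asserted finite-dimensional limits. $\square$

**Example.** Suppose Condition 2 and the second order condition hold, and that the limiting density is $r$-Hölder on $B$. Let $A\subset B_0$ be a Borel set whose boundary has upper box dimension less than $d-1+r$. Then (5.8) holds for $\mathbf 1_A$ with $q=1$ and some $s>1-r$. Hence $\sqrt k(\hat\Lambda_m-\Lambda)(A)$ is asymptotically normal. For a Koch snowflake in the plane, $r=0.27$ is enough.

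For the bivariate Pareto copula with parameter $\vartheta>0$, the density of $\Lambda_t$ is

$$(1+\vartheta)(x_1x_2)^{-\vartheta-1}\big(x_1^{-\vartheta}+x_2^{-\vartheta}-t^{-\vartheta}\big)^{-2-1/\vartheta}.$$

The assumptions on the copula then hold on every compact cube in $(0,\infty)^2$ and for every $r<1$, provided $k=o(m^{2\vartheta/(1+2\vartheta)})$.

## 6. Sharpness of the smoothness conditions

Let $d=2$, $T=2$, $B=[1,2]^2$ and $B_0=[5/4,7/4]^2$. Denote by $\mathcal C^s$ the Banach space of $s$-Hölder functions on $\mathbb R^2$ that vanish outside $B_0$.

**THEOREM 3 (Sharpness).** *a) There is a copula with tail copula $\min\{x_1,x_2\}$ with the following property. For $k=\lceil\sqrt m\rceil$ and every $\gamma\in(0,1/2)$, the sequence $\sqrt k(\hat\Lambda_m-\tilde\Lambda_m)(f)$ fails to be tight for some $f\in\mathcal C^\gamma$.*

*b) Let $r,s\in(0,1)$ with $r+s\le1$. There is a copula whose tail copula exists, such that $\Lambda_t=\Lambda$ on $B$ for large $t$ and $\Lambda$ has a positive $r$-Hölder density on $B$, with the following property. For every sequence $k\to\infty$ with $k/m\to0$, the sequence $\sqrt k(\hat\Lambda_m-\Lambda)(f)$ fails to be tight for some $f\in\mathcal C^s$.*

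After scaling $f$, the example in b) satisfies all assumptions of Theorem 2 except $r+s>1$, for every $q$.

PROOF. Fix a smooth $\zeta\ge0$ supported in $B_0$ with $\zeta(3/2,3/2)>0$.

a) Put $a_i=e^{-\sqrt i}$, $i\ge0$. Spread the mass $a_i-a_{i+1}$ uniformly over the decreasing diagonal of the square $(a_{i+1},a_i]^2$. This defines a copula. Its tail copula is $\min\{x_1,x_2\}$ because $a_{i+1}/a_i\to1$.

After rescaling by $t$, only $O(\log k)$ squares meet $B_0$, and each of them has $\Lambda_t$-mass of order $1/\log k$. Let $n_i$ be the number of points of $\Pi$ in the $i$th square, and let $b_i$ be the integral of $\zeta$ over it with respect to $\Lambda_t$. Since $\sum_ib_i\to\int\zeta(z,z)\,dz>0$, we have $\max_ib_i\ge c/\log k$.

The functions $g_m(x)=k^{-\gamma}\zeta(x)\sin(\pi kx_1)\sin(\pi kx_2)$ are bounded in $\mathcal C^\gamma$, and

$$\bar g_m(n)=4\pi^{-2}k^{-\gamma}\big\{(-1)^{n\cdot\mathbf 1}\zeta(n/k)+O(1/k)\big\}.$$

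For $\Lambda_t$-almost every $x$ in the $i$th square, $N_1(x)+N_2(x)$ has the parity of $n_i$. At the points of $\Pi$ in that square it has the parity of $n_i-1$. On $\Omega_m$ we may replace $\zeta(N(x)/k)$ by $\zeta(x)$ with error $O(\eta)$. Therefore

$$\sqrt k(\hat\Lambda_m-\tilde\Lambda_m)(g_m)=-8\pi^{-2}k^{1/2-\gamma}\Big\{\sum_i(-1)^{n_i}b_i+O_{\mathbb P}(\eta)\Big\}.$$

The $n_i$ are independent Poisson variables whose means tend to infinity. Condition on all of them except the one belonging to the largest $b_i$. For at least one of its two parities, the sum has modulus at least $\max_ib_i$. So the left side exceeds $ck^{1/2-\gamma}/\log k$ in modulus with probability at least $1/2-o(1)$. Lemma 3 now gives the assertion.

b) By increasing $r$ we may assume $r+s=1$. Let $\chi\ge0$ be smooth, even, supported in $[-2,2]$ and equal to one on $[-1,1]$. Put

$$h(w)=c_1\chi(w)\Big(c_0+\sum_{n\ge1}2^{-nr}\cos(2^nw)\Big),\qquad\lambda(x)=\frac{h(\log(x_1/x_2))}{\sqrt{x_1x_2}}.$$

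Here $c_0>\sum_n2^{-nr}$, and $c_1$ is chosen so that $\int h(w)e^{-w/2}\,dw=1$. The measure $\Lambda$ with density $\lambda$ is homogeneous and has Lebesgue margins. Its density is positive and $r$-Hölder near $B$.

The margins of $\Lambda|_{[0,1]^2}$ fall short of Lebesgue measure on $[0,1]$ by two measures of equal mass, both carried by $[e^{-2},1]$. Adding their product, divided by this mass, gives a copula. It agrees with $\Lambda$ where $\min\{u_1,u_2\}<e^{-2}$. Hence $\Lambda_t=\Lambda$ where $\min\{x_1,x_2\}<te^{-2}$.

Suppose tightness holds for every $f\in\mathcal C^s$. Theorem 2 applies to smooth $f\in\mathcal C^s$, and Lemma 3 then shows that

$$\Lambda\big((f+\Psi f)^2\big)\le K\|f\|^2_{\mathcal C^s}.$$

On $(1,5/4)\times(7/4,2)$, a set of positive measure, $f+\Psi f$ is the constant $\int\partial_1f\,\lambda$. Thus

$$\Big|\int\partial_1f\,\lambda\Big|\le K\|f\|_{\mathcal C^s}\quad\text{for smooth }f\in\mathcal C^s. \tag{6.15}$$

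The functions $F_J(x)=\zeta(x)\sum_{n=1}^J2^{-ns}\sin(2^n\log(x_1/x_2))$ are bounded in $\mathcal C^s$. Let $\rho$ be the density of the image of $\zeta(x)x_1^{-3/2}x_2^{-1/2}\,dx$ under $x\mapsto\log(x_1/x_2)$. It is smooth, is supported in $(-1,1)$ and has positive integral. We have

$$\int\partial_1F_J\,\lambda=O(1)+\sum_{n=1}^J2^{nr}\int\rho(w)h(w)\cos(2^nw)\,dw.$$

By the decay of the Fourier transform of $\rho$, the last integral equals $\frac12c_12^{-nr}\int\rho+O(2^{-n})$. The right side therefore grows linearly in $J$, which contradicts (6.15). $\square$

## 7. Conclusion

The normal approximation for the empirical tail copula extends to scores with less than one derivative. Around the predictive tail measure it needs no differentiability of the tail copula and no second order condition. Smoothness above $1/2$ suffices for every copula with a tail copula, and measurability suffices under two-sided density bounds. Around the limiting measure it holds under the additional Condition 3 when $r+s>1$, and it can fail when $r+s\le1$. We have not treated the borderline $\gamma=1/2$, classes that are not of VC type, or scores with unbounded support.

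## A. Appendix

Lemmas 1 and 2 refer to the Poisson model introduced in the proof of Theorem 1.

### A.1. A maximal inequality

**Lemma 1.** *Let $\mathcal G$ be a pointwise measurable, uniformly bounded class of functions on $E$, of VC type with constants $A\ge3$ and $V$. If $\sup_g\Lambda_t(g^2)\le\sigma^2\le1$, then*

$$\mathbb E\sup_{g\in\mathcal G}|\mathbb W_m(g)|\le K\big\{\sigma\sqrt{\log(A/\sigma)}+k^{-1/2}\log(A/\sigma)\big\}.$$

*The constant depends only on $V$, $d$, $T$ and the uniform bound.*

For iid samples this is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). To obtain the stated form, condition on $\Pi(E)$ and note that $T+1\le\Lambda_t(E)\le d(T+1)$ for large $t$. The fluctuation of $\Pi(E)$ adds at most $K\sigma$.

### A.2. Moment inequalities

Let $\Delta^\alpha$ denote iterated forward differences in $n$. The identity (A.16) below is a case of the moment formulae for Poisson integrals with random integrands; see Privault (2012). We include its derivation. Part b) also uses the Poisson identity of Chen (1975).

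**Lemma 2.** *Let $p$ be even.*

*a) Suppose $0\le e\le1$ and $|\Delta^\alpha u(x,n')|\le\theta^{|\alpha|}e(x,n)$ whenever $0\le|\alpha|\le p$ and $n'-n\in\{0,\dots,p\}^d$. If $\|\int_De(x,N(x))\Lambda_t(dx)\|_{L^p}\le y$, then*

$$\|S(u)\|_{L^p}\le K_p\big(k\theta y+\sqrt{ky}+1\big).$$

*b) Suppose $\Lambda_t$ has a density with values in $[c,K]$ on $B=[a,b]^d\subset D$. Let $u(x,n)=g(n)\mathbf 1_B(x)$, where $|g|\le1$ and $k^{-d}\sum_n|g(n)|\le y\le1$. Then*

$$\|S(u)\|_{L^p}\le K_p\big(\sqrt k\,y^{1/6}+1\big).$$

PROOF. Put $\nu=k\Lambda_t$. Consider a partition of $\{1,\dots,p\}$ into $\kappa$ blocks $\beta$, of which $\kappa_1$ are singletons. Then $\kappa-\kappa_1\le(p-\kappa_1)/2$. Given points $x_\beta\in D$, set

$$\mathbf N=(N(x_\beta))_\beta,\qquad F(\mathbf n)=\prod_\beta u(x_\beta,n_\beta)^{\#\beta}.$$

Adding the point $x_\beta$ to $\Pi$ increases $\mathbf N$ by the vector $w_\beta=(\mathbf 1\{x_{\beta j}<x_{\beta'j}\})_{\beta',j}$. Let $\tau_\beta$ be the shift of $\mathbf n$ by $w_\beta$.

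Expand $S(u)^p$ by choosing $\Pi$ or $-\nu$ in each factor, and group the $\Pi$-variables according to which of them coincide. By the multivariate Mecke formula (Last and Penrose (2018), Theorem 4.4), the expected sum over distinct points of $\Pi$ equals the $\nu$-integral of the expectation with these points added to $\Pi$. A block with several elements thus produces $\tau_\beta$. A singleton produces $\tau_\beta$ if it comes from $\Pi$, and $-I$ if it comes from $-\nu$. Hence

$$\mathbb ES(u)^p=\sum_{\text{partitions}}\int_{D^\kappa}\mathbb E\Big[\prod_{\#\beta=1}(\tau_\beta-I)\prod_{\#\beta>1}\tau_\beta\,F(\mathbf N)\Big]\,d\nu^{\otimes\kappa}. \tag{A.16}$$

a) Each $\tau_\beta-I$ is a sum of at most $pd$ shifted unit differences. By the discrete product rule, the bracket in (A.16) is a sum of boundedly many products of $p$ factors $\Delta^\alpha u(x_\beta,n')$. In each product the orders add up to $\kappa_1$, and $n'-N(x_\beta)\in\{0,\dots,p\}^d$. The bracket is therefore bounded by $K_p\theta^{\kappa_1}\prod_\beta e(x_\beta,N(x_\beta))$. The partition contributes at most

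$$K_p\theta^{\kappa_1}(ky)^\kappa\le K_p(k\theta y)^{\kappa_1}(1+\sqrt{ky})^{p-\kappa_1}.$$

This proves a).

b) We may assume that the $x_\beta$ lie in the interior of $B$ and have distinct coordinates. Let $x^+_{\beta j}$ be the smallest of the numbers $x_{\beta'j}$ and $b$ that exceeds $x_{\beta j}$. The boxes

$$I_\beta=\prod_j[x_{\beta j},x^+_{\beta j})$$

are disjoint, and every point of $\Pi$ in $I_\beta$ contributes exactly $w_\beta$ to $\mathbf N$. So $\mathbf N$ is the sum of $\sum_\beta\Pi(I_\beta)w_\beta$ and an independent vector.

A Poisson variable $Y$ with mean $\mu$ satisfies $\mathbb E[\varphi(Y+1)-\varphi(Y)]=\mathbb E[\varphi(Y)(Y/\mu-1)]$. With $H=\prod_{\#\beta>1}\tau_\beta F(\mathbf N)$, the expectation in (A.16) thus equals

$$\mathbb E\Big[H\prod_{\#\beta=1}\Big(\frac{\Pi(I_\beta)}{\nu(I_\beta)}-1\Big)\Big].$$

By the Cauchy–Schwarz inequality and the lower density bound, its modulus is at most

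$$K_pk^{-\kappa_1/2}\,\|H\|_{L^2}\,\omega(x),\qquad\omega(x)=\prod_{\beta,j}(x^+_{\beta j}-x_{\beta j})^{-1/2}.$$

Ordering each coordinate and taking the gaps as new variables shows that $\int_{B^\kappa}\omega^{3/2}dx<\infty$. Since $|H|\le1$, we have $\|H\|_{L^2}^3\le\mathbb E|H|$. Hölder's inequality gives

$$\int_{B^\kappa}\|H\|_{L^2}\,\omega\,dx\le K_p\Big(\int_{B^\kappa}\mathbb E|H|\,dx\Big)^{1/3}.$$

Put $g^*(n)=\sum_{v\in\{0,\dots,p\}^d}|g(n+v)|$. Then $|H|\le\prod_\beta g^*(N(x_\beta))$, and

$$\int_Bg^*(N(x))\,dx\le k^{-d}\sum_ng^*(n)\prod_j\xi_{j,n_j}.$$

By the inequalities of Minkowski and Hölder, the right side has $L^\kappa$-norm at most $K_py$. Hence $\int_{B^\kappa}\mathbb E|H|\,dx\le K_py^\kappa$. Using the upper density bound, we find that the partition contributes at most

$$K_pk^{\kappa-\kappa_1/2}y^{\kappa/3}=K_p(\sqrt k\,y^{1/3})^{\kappa_1}(ky^{1/3})^{\kappa-\kappa_1}\le K_p(1+\sqrt k\,y^{1/6})^p.\qquad\square$$

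### A.3. Uniform boundedness

**Lemma 3.** *Let $Z_m$ be random continuous linear functionals on a Banach space. If $(Z_m(f))_m$ is tight for each $f$, then there is a $K$ such that $\mathbb P(|Z_m(f)|>K\|f\|)\le1/4$ for all $m$ and $f$.*

PROOF. The sets $\{f:\sup_m\mathbb P(|Z_m(f)|>n)\le1/8\}$, $n\in\mathbb N$, are closed by Fatou's lemma, and they cover the space. By Baire's theorem one of them contains a ball. Every element of sufficiently small norm is a difference of two elements of this ball. The claim follows by scaling. $\square$
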